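# A projection proof of consistency and sparsistency for adaptive and integrative group lasso

Claude

*Autonomous unpublished manuscript*

**Highlights**

- In fixed dimension, one projection inequality gives sparsistency for both weighting schemes.
- The proof uses no convergence rate for the penalized estimator and no optimality conditions.
- Under the original tuning conditions, integrative sparsistency holds for a local minimizer and can fail for every global one.

**Abstract**

Pan and Zhao (2016) stated consistency and sparsistency for two group lasso estimators with exponential weights, one adaptive and one integrative. A short proof is given under their tuning conditions, for a fixed number of coefficients, a nonsingular design and finite fourth moments. It compares a coefficient vector with its least squares projection onto the true model. The usual step of deriving a convergence rate for the penalized estimator then becomes unnecessary. For the non-convex integrative criterion, sparsistency is obtained for a local minimizer, and the same claim for global minimizers is shown to be false. Global minimizers of both criteria are sparsistent if, in addition, $\sqrt n\,\sigma_n\log(\lambda_n/\sqrt n)\to\infty$, where $\lambda_n$ is the penalty level and $\sigma_n$ is the scale of the weights. This condition is also necessary when the errors are independent normal, some group is zero and the first stage is least squares.

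*Keywords:* Adaptive group lasso; Exact penalty; Integrative group lasso; Local minimizer; Sparsistency

## 1. Introduction

Group lasso (Yuan and Lin, 2006) keeps or discards whole blocks of regression coefficients, and weighting the blocks can make this selection consistent. For varying-coefficient regression, Pan and Zhao (2016) proposed weights that decay exponentially in the largest absolute coefficient of a block. Their adaptive version evaluates the weights at a first-stage estimate, while their integrative version evaluates them at the parameter being optimized. Their Theorem 4.1 asserts consistency and sparsistency for both. As outlined in their Section 4, the proof constructs estimators with the correct support and checks optimality conditions. Our comparison rests on that outline, as we have not seen their online supplement.

Results of this kind are usually proved in two stages. A convergence rate is found first, and it is then used to show that the gradient of the loss is too small to support a spurious coefficient. Fan and Li (2001) argued in this way for SCAD, Zou (2006) for adaptive lasso, and Wang and Leng (2008) for adaptive group lasso. Fan and Lv (2011) gave first- and second-order conditions for local optimality under increasing concave penalties. The shortest argument of this type known to us is that of Ghosh et al. (2026, Theorems 5.1 and 6.1) for a logarithmic penalty. They obtain consistency and a rate, and then set one coordinate to zero and compare objective values. These theorems do not cover the present case. The integrative penalty is not monotone, and the penalty on the nonzero groups need not be small enough for root-$n$ estimation.

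We remove the rate stage. A rate is needed because setting coefficients to zero changes the loss by a cross term involving the estimation error. If the remaining coefficients are refitted to compensate, that term vanishes identically, and the change in loss can be bounded by the noise alone at every point of the parameter space. The resulting inequality serves both estimators, without subgradients or limit distributions.

The ingredients are classical. The refit is the partialling out of Frisch and Waugh (1933), which also appears, at the level of optimality conditions, in the primal–dual witness method of Wainwright (2009). Showing that a kinked penalty makes a constrained minimizer an unconstrained one is the exact penalty principle (Clarke, 1983, Proposition 2.4.3; see Burke, 1991, for its history). The consistency step is the standard comparison with the true parameter, under the condition $\lambda_n=o(n)$ of Knight and Fu (2000). Our contribution is to combine these into a proof that needs no rate, and to use it to determine when the global minimizers are sparsistent.

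Section 2 sets out the model and assumptions, Section 3 states the results, and Section 4 concludes. Appendix A is the complete proof of the main theorem. Appendix B treats global minimizers and is not needed for Appendix A.

## 2. Model and weighted criteria

Subject $i=1,\dots,n$ has covariates $x_i=(1,x_{i1},\dots,x_{iP})'$ and outcomes

$$y_{ik}=\sum_{p=0}^P x_{ip}\sum_{j=1}^J\theta^*_{pj}\mathcal B_j(t_k)+\epsilon_{ik},\qquad k=1,\dots,T,$$

where $\mathcal B_1,\dots,\mathcal B_J$ are spline basis functions. The numbers $P,J,T$ and the true parameter $\theta^*$ are fixed. A coefficient vector $\theta$ consists of groups $\theta_0,\dots,\theta_P\in\mathbb R^J$. Let $X$ have rows $x_i'$, let $B=[\mathcal B_j(t_k)]$ be $J\times T$, and put $\mathbb X=X\otimes B'$. Stacking by subject gives $\mathbf Y=\mathbb X\theta^*+\boldsymbol\epsilon$. We write $\mathrm{SSE}(\theta)=\|\mathbf Y-\mathbb X\theta\|^2$ and denote its minimizer by $\hat\theta^{LS}$.

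With $w(z)=\exp(-\|z\|_\infty/\sigma_n)$ and a first-stage estimator $\hat\theta^0$, the adaptive and integrative criteria are

$$Q^A(\theta)=\mathrm{SSE}(\theta)+\lambda_n\sum_{p=1}^P w(\hat\theta^0_p)\|\theta_p\|,\qquad Q^I(\theta)=\mathrm{SSE}(\theta)+\lambda_n\sum_{p=1}^P w(\theta_p)\|\theta_p\|.$$

The intercept group $\theta_0$ is neither penalized nor subject to selection. Define

$$\mathcal P=\{p\ge1:\theta_p^*\ne0\},\qquad \mathcal N=\{p\ge1:\theta^*_p=0\},\qquad S=\{\theta:\theta_p=0\text{ for all }p\in\mathcal N\}.$$

An estimator is *sparsistent* if, with probability tending to one, its nonzero penalized groups are exactly those in $\mathcal P$. A consistent estimator is therefore sparsistent as soon as it lies in $S$ with probability tending to one.

The assumptions are as follows, with $\epsilon_i=(\epsilon_{i1},\dots,\epsilon_{iT})'$.

- **(C1)** The subjects are i.i.d., outcomes and covariates have finite fourth moments, and $E(x_i\epsilon_i')=0$.
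- **(C2)** The matrix $\Sigma=E(x_ix_i')\otimes BB'$ is positive definite.
- **(C3)** The tuning parameters are positive, with $\lambda_n/n\to0$, $\lambda_n/\sqrt n\to\infty$ and $\sigma_n\to0$.
- **(C4)** For the adaptive criterion, $\hat\theta^0-\theta^*=O_{\mathbb P}(n^{-1/2})$.

Condition (C1) covers the normal regression model of Pan and Zhao and also allows errors correlated over time. Conditions (C3) and (C4) are theirs. They leave (C2) implicit, but it is just identifiability. If $\Sigma u=0$ with $u\neq0$, then $\theta^*$ and $\theta^*+u$ generate the same data, and no estimator is consistent at both.

## 3. Asymptotic properties

The first result is the main theorem of Pan and Zhao (2016).

**Theorem 3.1.** *Assume (C1)–(C4). Every global minimizer of $Q^A$ or $Q^I$ is consistent. Moreover:*

1. *If $\sigma_n\sqrt n\to\infty$, the minimizer of $Q^A$ is sparsistent.*
2. *With no further condition, there is a consistent and sparsistent estimator $\hat\theta^I$ that is a local minimizer of $Q^I$ with probability tending to one.*

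Two points in the original statement need comment. The probability of estimating the zero groups by zero is printed there as tending to $0$, a misprint for $1$. Also, the integrative estimator is introduced as an arg min, whereas the outlined proof and the algorithm rely on local conditions. Part 2 has to be read locally, as in Fan and Li (2001), because Theorem 3.2 refutes the global reading.

The proof is in Appendix A. Its key step concerns the point $\Pi\theta\in S$ whose fitted values are closest to those of $\theta$. With $v=\theta-\Pi\theta$, every $\theta$ satisfies

$$\mathrm{SSE}(\theta)-\mathrm{SSE}(\Pi\theta)=\|\mathbb Xv\|^2-2\boldsymbol\epsilon'\mathbb Xv. \tag{1}$$

The estimation error $\theta-\theta^*$ does not appear. Projecting thus costs at most $O_{\mathbb P}(\sqrt n)\|v\|$ in fit. Where the weights separate the zero groups from the others, it saves a multiple of $\lambda_n\|v\|$ in penalty.

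**Remark 3.1.** Part 2 includes the optimality condition verified by Pan and Zhao. Let $\mathbb X_p$ be the columns of group $p$. Since $w(z)\to1$ as $z\to0$, one-sided derivatives at a local minimizer $\hat\theta$ with $\hat\theta_p=0$ give $2\|\mathbb X_p'(\mathbf Y-\mathbb X\hat\theta)\|\le\lambda_n$. This implies their condition (10).

The same projection settles the question for global minimizers. Put

$$\ell_n=\log(\lambda_n/\sqrt n),\qquad \tau_n=\sqrt n\,\sigma_n\ell_n .$$

**Theorem 3.2.** *Assume (C1)–(C4), and let $Q$ be either $Q^A$ or $Q^I$.*

1. *If $\tau_n\to\infty$, every global minimizer of $Q$ is sparsistent.*
2. *Suppose that $\mathcal N\ne\emptyset$, that $\hat\theta^0=\hat\theta^{LS}$, and that the $\epsilon_{ik}$ are i.i.d. $N(0,\varsigma^2)$ with $\varsigma>0$, independent of the covariates. Let $\pi_n$ be the probability that some global minimizer of $Q$ lies in $S$. If $\tau_n\not\to\infty$, then $\liminf\pi_n<1$. If $\tau_n\to0$, then $\pi_n\to0$.*

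The proof is in Appendix B. For example, $\lambda_n=n^{3/4}$ and $\sigma_n=1/n$ satisfy all the original tuning conditions for the integrative estimator, yet $\tau_n\to0$. In the setting of part 2, every global minimizer of $Q^I$ then retains a spurious group with probability tending to one. In the other direction, $\sigma_n=n^{-1/2}$ gives $\tau_n\to\infty$, so the adaptive estimator does not need $\sigma_n\sqrt n\to\infty$.

## 4. Conclusion

In fixed dimension, sparsistency of both weighted procedures follows from comparing a coefficient vector with its projection onto the true model. Apart from the assumption on the first stage, the probability theory needed for Theorem 3.1 is the law of large numbers and Chebyshev's inequality.

The comparison also clarifies the advantage of integrative weights. They yield a sparsistent local minimizer however fast $\sigma_n$ tends to zero. As global minimizers, in the normal model with some zero group and a least squares first stage, the two procedures are sparsistent under exactly the same condition. We have not studied which local minimizer a given algorithm reaches.

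## Appendix A. Proof of Theorem 3.1

We drop the subscript from $\lambda_n$ and $\sigma_n$, and write "w.h.p." for "with probability tending to one". Both criteria have the form

$$Q(\theta)=\mathrm{SSE}(\theta)+\lambda\sum_{p=1}^Pf_p(\theta_p),\qquad 0\le f_p(z)\le\|z\|.$$

Since $\mathbb X'\mathbb X/n\to\Sigma$ in probability, there are constants $a,K>0$ such that w.h.p.

$$an\|u\|^2\le\|\mathbb Xu\|^2\le K^2an\|u\|^2\quad\text{for all }u. \tag{2}$$

We work on this event, where $Q$ is continuous and coercive and so attains its minimum on every subspace. The vector $\mathbb X'\boldsymbol\epsilon=\sum_i x_i\otimes B\epsilon_i$ is a sum of i.i.d. centered terms with finite variance. Hence $Z:=2\|\mathbb X'\boldsymbol\epsilon\|=O_{\mathbb P}(\sqrt n)=o_{\mathbb P}(\lambda)$.

### A.1. Consistency

If $Q(\theta)\le Q(\theta^*)$, then $u=\theta-\theta^*$ satisfies

$$an\|u\|^2\le\|\mathbb Xu\|^2\le Z\|u\|+\lambda\sum_{p=1}^P\|\theta_p^*\|.$$

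As $Z/n\to0$ in probability and $\lambda/n\to0$, all such $\theta$ are uniformly within $o_{\mathbb P}(1)$ of $\theta^*$. This covers the global minimizers of $Q$. It also covers the minimizers of $Q$ over $S$, because $\theta^*\in S$.

### A.2. The projection inequality

Let $\Pi$ be the orthogonal projection onto $S$ for the norm $\|\mathbb X\,\cdot\,\|$.

**Lemma A.1.** *Fix $\theta$ and put $v=\theta-\Pi\theta$. Suppose that $\omega,\eta\ge0$ satisfy*

$$\text{(i) } f_p(\theta_p)\ge\omega\|\theta_p\|\ \ (p\in\mathcal N),\qquad\text{(ii) } f_p((\Pi\theta)_p)-f_p(\theta_p)\le\eta\|v\|\ \ (p\in\mathcal P).$$

*Then*

$$Q(\theta)-Q(\Pi\theta)\ge an\|v\|^2+\lambda\Big(\frac{\omega}{K}-\frac Z\lambda-P\eta\Big)\|v\|. \tag{3}$$

*Proof.* The residual at $\Pi\theta$ is $\boldsymbol\epsilon+\mathbb X(\theta^*-\Pi\theta)$, and its second term is orthogonal to $\mathbb Xv$. This gives (1), whose right side is at least $an\|v\|^2-Z\|v\|$.

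Let $s\in S$ be $\theta$ with the groups in $\mathcal N$ set to zero. Then $\|\mathbb Xv\|\le\|\mathbb X(\theta-s)\|$, so (2) gives $\|v\|\le K\sum_{p\in\mathcal N}\|\theta_p\|$. By (i) and (ii), the penalty at $\theta$ exceeds that at $\Pi\theta$ by at least $\lambda(\omega/K-P\eta)\|v\|$. Adding the two bounds proves (3). ∎

Choose $\delta>0$ with $\|\theta^*_p\|_\infty\ge2\delta$ for all $p\in\mathcal P$, and set

$$U=\{\theta:\|\theta-\theta^*\|<\delta\},\qquad R=\|\theta^*\|+\delta,\qquad \eta_n=(1+R/\sigma)e^{-\delta/\sigma}\to0 .$$

For $\theta\in U$ and $p\in\mathcal P$ we have $\|\theta_p\|_\infty\ge\delta$ and $\|\theta_p\|\le R$. With $\omega=e^{-1}$ and $\eta=\eta_n$, the bracket in (3) does not depend on $\theta$ and is positive w.h.p. Hence, w.h.p.,

$$Q(\Pi\theta)<Q(\theta)\quad\text{for all }\theta\notin S\text{ satisfying (i) and (ii) with these constants.} \tag{4}$$

### A.3. Adaptive weights

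Since $\sigma\sqrt n\to\infty$, w.h.p. $\|\hat\theta^0-\theta^*\|\le\sigma<\delta$. Then $w(\hat\theta_p^0)\ge e^{-1}$ for $p\in\mathcal N$ and $w(\hat\theta^0_p)\le e^{-\delta/\sigma}\le\eta_n$ for $p\in\mathcal P$. Thus (i) and (ii) hold for every $\theta$. By (4), the minimizer of $Q^A$ lies in $S$ w.h.p., which proves part 1.

### A.4. Integrative weights

Suppose $\theta,\Pi\theta\in U$ and $p\in\mathcal P$, and write $z=\theta_p$ and $\bar z=(\Pi\theta)_p$. On $[\delta,\infty)$ the function $e^{-t/\sigma}$ is at most $e^{-\delta/\sigma}$ and has Lipschitz constant $\sigma^{-1}e^{-\delta/\sigma}$. Therefore

$$f_p(\bar z)-f_p(z)=w(\bar z)(\|\bar z\|-\|z\|)+\{w(\bar z)-w(z)\}\|z\|\le\eta_n\|v\|. \tag{5}$$

It follows that (i) and (ii) hold, with $\omega=e^{-1}$ and $\eta=\eta_n$, throughout the open set

$$V=\{\theta\in U:\ \Pi\theta\in U,\ \|\theta_p\|_\infty<\sigma\text{ for all }p\in\mathcal N\}.$$

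Let $\hat\theta$ be any minimizer of $Q^I$ over $S$. By Section A.1 it is consistent, so w.h.p. $\hat\theta\in S\cap U\subset V$. By (4),

$$Q^I(\theta)\ge Q^I(\Pi\theta)\ge Q^I(\hat\theta)\quad\text{for all }\theta\in V.$$

Thus $\hat\theta$ is a local minimizer of $Q^I$ on the whole space.

Finally, such a point can be specified without knowing $S$. We have $\hat\theta^{LS}-\theta^*=(\mathbb X'\mathbb X)^{-1}\mathbb X'\boldsymbol\epsilon=O_{\mathbb P}(n^{-1/2})$ and $n^{-1/2}\ll\lambda/n\ll1$. So w.h.p. the groups $p\ge1$ with $\|\hat\theta_p^{LS}\|\le\lambda/n$ are exactly those in $\mathcal N$. Take $\hat\theta^I$ to minimize $Q^I$ with these groups fixed at zero. This proves part 2. ∎

## Appendix B. Proof of Theorem 3.2

We keep the notation of Appendix A and take $n$ large enough that $\ell_n>0$.

### B.1. Sufficiency

Let $\theta$ be any global minimizer and $v=\theta-\Pi\theta$. By (2), $\|\Pi\theta-\theta^*\|\le K\|\theta-\theta^*\|$. Section A.1 then shows that w.h.p. $\theta$ and $\Pi\theta$ lie in $U$, as does $\hat\theta^0$ in the adaptive case. So (ii) holds with $\eta=\eta_n$ for either criterion, by the bound $w(\hat\theta_p^0)\le\eta_n$ or by (5).

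We claim that w.h.p. (i) holds with

$$\omega=\exp\{-1-M_n/(\sqrt n\,\sigma)\}$$

for some $M_n=O_{\mathbb P}(1)$ not depending on the minimizer. For $Q^A$, take $M_n=\sqrt n\|\hat\theta^0-\theta^*\|$. For $Q^I$, apply (3) with $\omega=0$. Its left side is at most zero, so for large $n$

$$\|v\|\le\frac{Z+P\lambda\eta_n}{an}\le\frac Z{an}+\sigma,$$

because $\lambda/n\to0$ and $\eta_n/\sigma\to0$. Since $\theta_p=v_p$ for $p\in\mathcal N$, the claim holds with $M_n=Z/(a\sqrt n)$.

If $\tau_n\to\infty$, then in probability

$$\frac{\lambda\omega}{\sqrt n}=\exp\Big\{\ell_n\Big(1-\frac{M_n}{\tau_n}\Big)-1\Big\}\to\infty,\qquad \frac{\eta_n}{\omega}=\Big(1+\frac R\sigma\Big)\exp\Big\{1-\frac{\delta-M_n/\sqrt n}{\sigma}\Big\}\to0 .$$

Both $Z/\lambda$ and $\eta_n$ are therefore $o_{\mathbb P}(\omega)$, and the bracket in (3) is positive w.h.p. Minimality of $\theta$ forces $v=0$, that is, $\theta\in S$. ∎

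### B.2. Necessity

Suppose $\tau_n\le c$ along a subsequence, for some $c>0$, and work along it. Then $1/\sigma\ge\sqrt n\,\ell_n/c$. By the central limit theorem, $g=\sqrt n(\hat\theta^{LS}-\theta^*)$ converges in law to $G\sim N(0,\varsigma^2\Sigma^{-1})$. Fix $M>0$, and let $F_n$ be the event that (2) holds, $\|g\|<M$, and $\|g_p\|_\infty>2c$ for all $p\in\mathcal N$.

On $F_n$, every $s\in S$ satisfies

$$Q(s)\ge \mathrm{SSE}(s)=\mathrm{SSE}(\hat\theta^{LS})+\|\mathbb X(s-\hat\theta^{LS})\|^2\ge\mathrm{SSE}(\hat\theta^{LS})+4ac^2 .$$

At $\hat\theta^{LS}$ the two criteria have the same penalty, since $\hat\theta^0=\hat\theta^{LS}$. On $F_n$ and for large $n$, a group in $\mathcal N$ contributes at most

$$\frac{\lambda M}{\sqrt n}\,e^{-2c/(\sqrt n\sigma)}\le Me^{-\ell_n}\to0,$$

and a group in $\mathcal P$ contributes at most

$$\lambda Re^{-\delta/\sigma}\le nRe^{-\delta\sqrt n\,\ell_n/c}\to0 .$$

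So for large $n$, on $F_n$, we have $Q(\hat\theta^{LS})<\min_SQ$, and no global minimizer lies in $S$. Letting $n\to\infty$ and then $M\to\infty$ gives, along the subsequence,

$$\limsup\pi_n\le\mathbb P\Big(\min_{p\in\mathcal N}\|G_p\|_\infty\le2c\Big)<1,$$

because $G$ is nondegenerate. If $\tau_n\to0$, this bound holds along the whole sequence for every $c>0$, and it tends to zero as $c\downarrow0$. ∎
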